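\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rin}{R^{\mathrm{in}}}
\newcommand{\Rout}{R^{\mathrm{out}}}
\newcommand{\Ain}{\overline R^{\mathrm{in}}}
\newcommand{\Aout}{\overline R^{\mathrm{out}}}

\begin{document}

\title{Sharp rank limits for the equality of in-sample and\\ out-of-sample errors in Gaussian spiked models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb and Romanov showed that, in the spiked model with known heteroscedastic noise, optimal shrinkage with whitening has the same asymptotic error on the observed data as the corresponding optimal linear filter has on a new observation. This paper determines how far that equality extends. We consider Gaussian signals of rank at most $r$ and energy at most one, with an arbitrary prior on their covariance, in Gaussian noise of known covariance. We compare the best of all denoisers of $n$ observations with the best linear filter learned from $n$ observations. Their mean squared errors differ by at most $11\sqrt{r/n}$, whatever the dimension and the noise covariance. A construction in very high dimension shows that this order is optimal for every $r\le n$, so the worst-case difference vanishes exactly when $r=o(n)$. The difference can be arbitrarily close to one in favor of the denoiser if and only if $r\ge n-1$, and this already happens in dimension $n$. For $r>n$ the comparison can be reversed: the observed data may be essentially impossible to denoise, although a filter learned from them has error about $n/r$ on new data. If the noise covariance is unknown, the last two phenomena occur at rank one. All of the examples use ill-conditioned noise.
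\end{abstract}

\section{Introduction}

Noisy vectors $Y_j=X_j+\ep_j$, $j=1,\dots,n$, can be used for denoising in two ways. In \emph{in-sample} prediction, the whole data matrix is processed to recover $X_1,\dots,X_n$. In \emph{out-of-sample} prediction, the data are used to learn a matrix $A$, and a later observation $Y_0$ is denoised by the linear filter $AY_0$. An in-sample method may depend nonlinearly on the vector being denoised, but what it learns about the signal is contaminated by the very noise it must remove. A filter avoids this contamination, but it must be linear. It is not obvious which task has the smaller error.

For spectral shrinkage in the spiked model, the two errors turn out to be the same. Dobriban, Leeb and Singer \cite{dls} found this for white noise. Leeb and Romanov \cite[Theorem 6.1]{lr} proved it for heteroscedastic noise of known covariance, when the data are whitened before shrinkage. The optimal coefficients for the two tasks differ, and the equality appears only after both errors have been computed. The computation applies to one family of estimators, at fixed rank, with the dimension proportional to $n$.

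This paper asks how general the equality is. For Gaussian signals, we allow every denoiser, every learned filter, every dimension and every prior on the signal covariance. What limits the equality is the size of the rank relative to the number of observations. We find the worst-case difference between the two errors up to a constant factor, and the exact rank at which the filter can fail completely.

\subsection{Overview of results}

Signals and noise are Gaussian, the signal covariance has rank at most $r$ and trace at most one, and the noise covariance is known unless we say otherwise. We write $\Rin_n$ and $\Rout_n$ for the optimal in-sample and out-of-sample errors from $n$ observations. Both lie in $[0,1]$.

\subsubsection{Equality of the errors at low rank}

In Section \ref{sec-upper} we prove that $|\Rout_n-\Rin_n|\le 11\sqrt{r/n}$. The principal components may be generic, sparse or otherwise structured, and the model may sit at a phase transition. There is also a version without a prior: every denoiser is matched, up to the same error term, by a single filter for all signal covariances at once, and conversely.

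\subsubsection{A matching lower bound}

In Section \ref{sec-lower} we construct, for every $r\le n$, a model with $\Rout_n-\Rin_n\ge c\sqrt{r/n}$. Together with the upper bound, this is the main result of the paper. In the construction, a signal direction can be learned only when it happens to have unusually large energy in the sample. The learned directions therefore explain more of the observed signals than of future ones. The dimension of this model is very large.

\subsubsection{The threshold for complete failure}

In Section \ref{sec-failure} we show that, for $n\ge2$, the difference $\Rout_n-\Rin_n$ can be arbitrarily close to one if and only if $r\ge n-1$. The example has dimension $n$.

\subsubsection{Reversal of the comparison, and unknown noise}

In Section \ref{sec-reverse} we construct, for every $r>n$, a model of dimension $O(rn)$ in which $\Rin_n$ is nearly one and $\Rout_n$ is at most about $n/r$. In Section \ref{sec-unknown} we show that this example and the preceding one can be realized at rank one if the noise covariance is unknown.

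\subsection{Related work}

\subsubsection{Out-of-sample prediction}

Singer and Wu \cite{sw} adjusted the Wiener filter for the error in the empirical principal components. The closest results to ours are the asymptotic equalities of \cite{dls,lr} described above. Those results permit non-Gaussian signals and concern particular estimators, whereas ours require Gaussian signals and concern all estimators. The paper \cite{gah} computes the asymptotic error of certain learned linear denoisers, and \cite{tm} studies the advantage of knowing the test point in linear regression. We know of no earlier determination of the worst-case difference as a function of the rank.

\subsubsection{Optimal in-sample errors}

Behne and Reeves \cite{br} and Zhang and Mondelli \cite{zm} compute limiting Bayes errors for rank-one models with heteroscedastic noise, and \cite{zm} shows that shrinkage with whitening is in general not optimal. So the equality in \cite{lr} does not by itself compare the optimal errors. Theorem \ref{thm-upper} compares them without computing either.

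\subsubsection{Sources of the techniques}

The upper bound compares experiments with slightly different sample sizes. This subject goes back to Le Cam \cite{lecam}, and our use of it is an instance of the sample amplification studied in \cite{aghsv}. We also use an elementary consequence of Price's Gaussian interpolation formula \cite{price}, Lemma \ref{lem-interlace}, which is a variant of the covariance representations in \cite{hp}. It serves only as a tool, and we claim no priority for it.

The lower bound uses the classical decoding threshold for orthogonal signals \cite{gallager}, a case of the all-or-nothing phenomenon \cite{nz}. It also uses a second-moment formula familiar from detection in the spiked Wishart model \cite{pwbm}. The threshold in Section \ref{sec-failure} has the same origin as the fact that least squares with $r$ Gaussian covariates has finite prediction risk only if $n\ge r+2$ \cite{bf}.

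\subsection{Outline of the paper}

Section \ref{sec-prelims} defines the model and the two errors, and gives a device for building examples. Sections \ref{sec-upper} and \ref{sec-lower} contain the upper and lower bounds. Sections \ref{sec-failure}--\ref{sec-unknown} treat high rank and unknown noise. Section \ref{sec-conclusion} lists the remaining questions. The proofs are in the appendices.

\section{Preliminaries}
\label{sec-prelims}

\subsection{The observation model}

Let $r\ge1$. A \emph{model of rank $r$} consists of a dimension $p$, a positive definite $p$-by-$p$ matrix $\Sigma_\ep$, and a prior distribution on
\begin{align}
\Theta_r=\{\Sigma_x\in\R^{p\times p}:\ \Sigma_x\succeq0,\ \operatorname{rank}\Sigma_x\le r,\ \tr\Sigma_x\le1\}.
\end{align}
The statistician knows the model. The matrix $\Sigma_x$ is drawn once from the prior and is not observed. Given $\Sigma_x$, we have
\begin{align}
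Y_j=X_j+\ep_j,\qquad X_j\sim N(0,\Sigma_x),\qquad \ep_j\sim N(0,\Sigma_\ep),\qquad j=0,1,2,\dots,
\end{align}
with all the $X_j$ and $\ep_j$ independent. The bound on the trace fixes the unit of error. It does not restrict the signal-to-noise ratio, because $\Sigma_\ep$ is arbitrary. A \emph{model with unknown noise} is defined in the same way, with a prior on the pair $(\Sigma_x,\Sigma_\ep)$.

Letters without a sample index, such as $X=[X_1,\dots,X_n]$ and $Y=[Y_1,\dots,Y_n]$, denote unnormalized data matrices. The letters $c$ and $C$ denote positive absolute constants.

\subsection{The prediction problems}

A \emph{denoiser} is a measurable map $Y\mapsto\hat X\in\R^{p\times n}$. A \emph{filter} is a measurable map $Y\mapsto A\in\R^{p\times p}$. The optimal errors are
\begin{align}
\Rin_n=\inf_{\hat X}\frac1n\E\|\hat X-X\|_\Fr^2,\qquad
\Rout_n=\inf_A\E\|AY_0-X_0\|^2,
\end{align}
where the expectations include the prior. Both losses are convex, so randomization does not help.

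By exchangeability, $\Rin_n=\E\|X_1-\E[X_1|Y]\|^2$. When the noise covariance is known, the optimal filter is the Wiener filter $\overline\Sigma_x(\overline\Sigma_x+\Sigma_\ep)^{-1}$ built from $\overline\Sigma_x=\E[\Sigma_x|Y]$. Both errors lie in $[0,1]$ and are nonincreasing in $n$. We study
\begin{align}
\Delta^+(n,r)=\sup\,(\Rout_n-\Rin_n),\qquad \Delta^-(n,r)=\sup\,(\Rin_n-\Rout_n),
\end{align}
where the suprema are over all models of rank $r$ with known noise, in all dimensions.

\subsection{Auxiliary problems}

Our examples are easiest to describe if the predicted vector is allowed to differ from the observed signal. An \emph{auxiliary problem of rank $r$} consists of a fixed $d$-by-$r$ matrix $B$ with $\|B\|_\Fr=1$, a number $\tau\ge0$, and a prior with bounded support on $q$-by-$r$ matrices $M$. With independent $z_j\sim N(0,I_r)$ and $g_j\sim N(0,I_q)$, the targets and the observations are
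\begin{align}
T_j=Bz_j,\qquad V_j=Mz_j+\tau g_j.
\end{align}
Define $\Ain_n$ and $\Aout_n$ as above, with $(T_j,V_j)$ in place of $(X_j,Y_j)$. We write $Z=[z_1,\dots,z_n]$. Heteroscedastic noise lets us turn any auxiliary problem into a denoising model.

\begin{lem}
\label{lem-embed}
Fix an auxiliary problem of rank $r$, an integer $n\ge1$ and $\eta>0$. There is a model of rank $r$ and dimension $d+q$, whose noise covariance is diagonal with at most two distinct variances, such that
\begin{align}
|\Rin_n-\Ain_n|\le\eta,\qquad |\Rout_n-\Aout_n|\le\eta.
\end{align}
If $d=1$, the same inequalities also hold for a model of rank one and dimension $1+q$ with unknown noise.
\end{lem}

The proof is in Appendix \ref{app-prelims}.

\section{Equality of the errors at low rank}
\label{sec-upper}

\begin{thm}
\label{thm-upper}
In every model of rank $r$ with known noise covariance, and for every $n\ge1$,
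\begin{align}
|\Rout_n-\Rin_n|\le11\sqrt{r/n}.
\end{align}
\end{thm}

Because the prior is arbitrary, the theorem has a form in which no prior appears.

\begin{cor}
\label{cor-uniform}
Fix $p$, $\Sigma_\ep$, $r$ and $n$. For every denoiser $\hat X$ there is a filter $A$ such that
\begin{align}
\label{eq-uniform}
\E_{\Sigma_x}\|AY_0-X_0\|^2\le\frac1n\E_{\Sigma_x}\|\hat X-X\|_\Fr^2+11\sqrt{r/n}
\qquad\text{for all }\Sigma_x\in\Theta_r.
\end{align}
The same holds with the roles of denoisers and filters exchanged. In particular, the two minimax errors over any nonempty subset of $\Theta_r$ differ by at most $11\sqrt{r/n}$.
\end{cor}

The theorem follows from two lemmas. The first reduces it to a comparison of in-sample errors at nearby sample sizes.

\begin{lem}
\label{lem-interlace}
In every model, $\Rin_{n+1}\le\Rout_n$ and $\Rout_{n+2}\le\Rin_n$ for all $n\ge1$.
\end{lem}

The rank and the known noise covariance enter through the second lemma. Two missing observations can be replaced by simulated pure noise. After the columns are mixed by a random orthogonal matrix, the replacement is hard to detect if $r\ll n$.

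\begin{lem}
\label{lem-amplify}
In every model of rank $r$ with known noise covariance, $\Rin_{n-2}-\Rin_n\le11\sqrt{r/n}$ for all $n\ge3$.
\end{lem}

For $n\ge3$, Lemma \ref{lem-interlace} and monotonicity give
\begin{align}
\Rin_{n+2}-\Rin_n\le\Rout_n-\Rin_n\le\Rin_{n-2}-\Rin_n.
\end{align}
Applying Lemma \ref{lem-amplify} at $n$ and at $n+2$ proves Theorem \ref{thm-upper}, which is trivial for $n\le2$. The lemmas and the corollary are proved in Appendix \ref{app-upper}.

\begin{rmk}
Gaussian signals are needed for a comparison with \emph{all} denoisers. If $p=1$ and $X_j=\pm1$ with equal probability, the posterior mean beats the Wiener filter by an amount that does not depend on $n$.
\end{rmk}

\begin{rmk}
By Lemma \ref{lem-interlace}, a fixed model can have a large difference between the two errors at only a few sample sizes. The examples below therefore depend on $n$.
\end{rmk}

\section{A matching lower bound}
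\label{sec-lower}

\begin{thm}
\label{thm-lower}
There is an absolute constant $c>0$ such that, for all $n,r\ge1$,
\begin{align}
c\min\{1,\sqrt{r/n}\}\le\Delta^+(n,r)\le11\min\{1,\sqrt{r/n}\}.
\end{align}
Consequently, $\Rout_n-\Rin_n\to0$ uniformly over the models of rank $r_n$, with unrestricted dimension, if and only if $r_n/n\to0$.
\end{thm}

\subsection{Directions that are learned above a threshold}

Fix unit vectors $a_1,\dots,a_m\in\R^r$, thresholds $t_1,\dots,t_m\ge0$, and a large number $L$. Consider the auxiliary problem with target $T_j=z_j/\sqrt r$, in which each observation consists of the $m$ blocks
\begin{align}
\label{eq-gates}
V_j^{(i)}=\sqrt L\,(a_i^\top z_j)\,e_{J_i}+g_j^{(i)}\in\R^{q_i},\qquad q_i=\lceil e^{Lt_i/2}\rceil.
\end{align}
Here $e_k$ is the $k$th coordinate vector. The unknown indices $J_i$ are independent and uniform on $\{1,\dots,q_i\}$.

Put $Q=ZZ^\top$. In block $i$ of the data, the row carrying the signal has squared norm about $L\,a_i^\top Qa_i$. The largest noise row has squared norm about $Lt_i$. So $J_i$ can be found when $i$ belongs to the random set
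\begin{align}
\mathcal S=\{i:\ a_i^\top Qa_i>t_i\}.
\end{align}
Let $P$ be the orthogonal projection onto the span of $\{a_i:i\in\mathcal S\}$. A denoiser recovers $PZ$, whose energy per observation is $\tr(PQ)/n$. A filter recovers no more than $Pz_0$, whose expected energy is $\tr P$. This leads to the following bound.

\begin{prop}
\label{prop-gates}
For every finite family $(a_i,t_i)$,
\begin{align}
\Delta^+(n,r)\ge\frac1r\,\E\tr\big(P\,(Q/n-I_r)\big).
\end{align}
\end{prop}

For example, $r=m=1$ and $t_1=n$ give $\Delta^+(n,1)\ge\E(\chi_n^2/n-1)_+\sim(\pi n)^{-1/2}$.

\subsection{Choice of the directions and thresholds}

In a fixed direction, $a^\top Qa/n$ exceeds one by only about $n^{-1/2}$. To gain the factor $\sqrt r$, we use very many directions and make each threshold very unlikely to be reached. The directions in $\mathcal S$ then have excess energy of order $\sqrt{r/n}$. We arrange that their expected number is a small multiple of $r$, and that they are nearly orthogonal.

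\begin{prop}
\label{prop-choice}
For all $1\le r\le n$ there is a finite family $(a_i,t_i)$ with
\begin{align}
\E\tr\big(P\,(Q/n-I_r)\big)\ge c\,r\sqrt{r/n}.
\end{align}
\end{prop}

Both propositions are proved in Appendix \ref{app-lower}. Together with Theorem \ref{thm-upper} and the monotonicity of $\Delta^+$ in $r$, they give Theorem \ref{thm-lower}.

\begin{rmk}
The proof lets $L\to\infty$ in \eqref{eq-gates}, so the dimension is very large. Theorem \ref{thm-lower} shows that the dimension-free bound cannot be improved. It does not identify the worst case when $p=O(n)$.
\end{rmk}

\section{The threshold for complete failure}
\label{sec-failure}

Theorem \ref{thm-lower} shows that the two errors can differ by a constant when $r$ is proportional to $n$. The next result finds the exact rank at which they can lie at opposite ends of $[0,1]$.

\begin{thm}
\label{thm-failure}
Let $n\ge2$. Then $\Delta^+(n,r)=1$ if and only if $r\ge n-1$. More precisely:
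\begin{enumerate}
\item If $r\le n-2$, then $\Delta^+(n,r)\le1-c\,(1-r/n)^2$, where $c>0$ is an absolute constant.
\item For every $\eta>0$ there is a model of rank $n-1$ and dimension $n$ with $\Rin_n\le\eta$ and $\Rout_n\ge1-\eta$.
\end{enumerate}
\end{thm}

The model in part 2 comes from a regression whose residual is the target. Write $z_j=(\xi_j,z_j')\in\R\times\R^{n-2}$, and let
\begin{align}
\label{eq-scales}
T_j=\xi_j,\qquad V_j=(y_j,z_j'),\qquad y_j=s^{-k}\xi_j+\beta^\top z_j'.
\end{align}
Here $s\ge2$ is an integer and $k$ is uniform on $\{1,\dots,m\}$. Given $k$, the vector $\beta$ is uniform on the grid
\begin{align}
\mathcal G_k=D\,s^{-k}\{0,1,\dots,s^k-1\}^{n-2},
\end{align}
where $D>0$.

When $s$ and $D$ are large, the data identify $k$ and $\beta$ with high probability, and hence they identify the $\xi_j$. To recover $\xi_0$, however, a filter must multiply $y_0$ by about $s^k$. With a small probability the true scale is coarser than it appears, and the filter then makes a very large error. Only two residual degrees of freedom remain, so the small probability and the large error balance. Each coarser scale contributes a cost that is bounded below, and the total diverges as $m\to\infty$. The proof is in Appendix \ref{app-failure}.

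\section{Reversal of the comparison}
\label{sec-reverse}

In both examples so far, the observed data are the easier ones to denoise. The opposite can also happen.

\begin{thm}
\label{thm-reverse}
Let $r>n\ge1$ and $\eta>0$. There is a model of rank $r$ and dimension $r+(r-n)(n+1)$ with
\begin{align}
\Rin_n\ge1-\eta,\qquad\Rout_n\le\frac nr+\eta.
\end{align}
In particular, $\Delta^-(n,r)\ge1-n/r$.
\end{thm}

For $n<k\le r$, let $I_k=\{1,\dots,n\}\cup\{k\}$, and let the $O_k$ be independent uniform rotations in $SO(n+1)$. For a factor vector $z\in\R^r$ with coordinates $z(1),\dots,z(r)$, the auxiliary problem has target $z(1)$ and observation
\begin{align}
\label{eq-orient}
\big(z(2),\dots,z(r),\ O_{n+1}z(I_{n+1}),\ \dots,\ O_rz(I_r)\big).
\end{align}

A configuration of $n$ vectors in $\R^{n+1}$ can be rotated onto its mirror image. The data therefore carry no information about the common sign of the $n$ targets. A new observation supplies one more vector, and the determinant of all $n+1$ vectors is unchanged by $O_k$. This determinant is linear in the new observation, so a filter can use it. The proof is in Appendix \ref{app-reverse}.

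\section{Unknown noise covariance}
\label{sec-unknown}

The targets in \eqref{eq-scales} and \eqref{eq-orient} are scalars. The last assertion of Lemma \ref{lem-embed} therefore applies to the bounds proved for these two problems in Appendices \ref{app-failure} and \ref{app-reverse}, and gives the following.

\begin{cor}
\label{cor-unknown}
Let $n\ge2$ and $\eta>0$. Among the models of rank one with unknown noise:
\begin{enumerate}
\item there is one of dimension $n$ with $\Rin_n\le\eta$ and $\Rout_n\ge1-\eta$;
\item for every integer $r>n$, there is one of dimension $r+(r-n)(n+1)$ with $\Rin_n\ge1-\eta$ and $\Rout_n\le n/r+\eta$.
\end{enumerate}
\end{cor}

In \cite{lr}, the noise covariance is assumed known so that the data can be whitened. Corollary \ref{cor-unknown} shows that some assumption of this kind is also needed for the equality of the optimal errors, even when $r=1$ and $p=n$.

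\section{Conclusions and future work}
\label{sec-conclusion}

For Gaussian signals in known Gaussian noise, the largest difference between the optimal in-sample and out-of-sample errors has order $\min\{1,\sqrt{r/n}\}$. The asymptotic equality found for shrinkage in \cite{dls,lr} thus holds for the optimal methods in every such model with $r=o(n)$, and this condition cannot be relaxed uniformly over models. Complete failure of the filter becomes possible exactly at $r=n-1$.

Three questions are left open. The first is the worst-case difference for $r\ll n$ when $p=O(n)$. The second is the effect of bounding the condition number of the noise covariance, which is large in all our examples. The third is the order of $\Delta^-(n,r)$ for $r\le n$, where we have proved only an upper bound.

\appendix

\section{Proof of Lemma \ref{lem-embed}}
\label{app-prelims}

\paragraph{Reduction to $\tau>0$.}
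We show that both auxiliary errors are continuous at $\tau=0$. Noise in the data can be simulated, and noise in $V_0$ adds a nonnegative term to the error of a filter. So both errors at $\tau>0$ are at least their values at $\tau=0$.

At $\tau=0$, a filter $A$ may be replaced by $A\mathbf 1\{\|A\|_\Fr\le\rho\}$ at a cost of at most $\P(\|A\|_\Fr>\rho)$. The bounded filter may then be approximated in $L^2$ by bounded continuous functions of the data. This changes its error arbitrarily little, because $M$ is bounded. The optimal denoiser may likewise be approximated in $L^2$ by bounded continuous functions. The error of a bounded continuous rule is continuous in $\tau$, by dominated convergence. We may therefore assume that $\tau>0$.

\paragraph{A faint copy of the target.}
Suppose that $V_j'=\kappa T_j+g_j'$ is also observed, where the $g_j'\sim N(0,I_d)$ are independent. We claim that the two optimal errors converge to $\Ain_n$ and $\Aout_n$ as $\kappa\to0$.

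Let $U$ be a square-integrable function of $(M,Z)$. The law of $(U,V,V')$ converges in total variation to its value at $\kappa=0$, where $V'$ is independent of $(U,V)$. For bounded $U$, the minimum mean squared error is continuous in total variation, since only equally bounded estimators need be considered. Hence
\begin{align}
\label{eq-faint}
\E[U|V,V']\to\E[U|V]\quad\text{in }L^2.
\end{align}
Conditional expectations are contractions, so \eqref{eq-faint} extends to every square-integrable $U$. Taking $U=T_1$ proves the claim for the in-sample error.

The conditional error of the best filter is the trace of a Schur complement of the posterior mean of the covariance of $(T_0,V_0',V_0)$. These covariances are uniformly bounded, and they converge uniformly in $M$ as $\kappa\to0$. Their observation block is at least $\min\{1,\tau^2\}I$. The Schur complement is Lipschitz on such matrices. Applying \eqref{eq-faint} to the entries of the limiting covariance proves the claim for the out-of-sample error.

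\paragraph{The model.}
Fix a small $\kappa>0$. Let $\|M\|_\Fr\le K$ almost surely, take $\delta>0$, and put $\alpha=(1+\delta^2K^2)^{-1/2}$. Define
\begin{align}
X_j=\alpha\,(T_j,\ \delta Mz_j),\qquad\ep_j=\alpha\,(g_j'/\kappa,\ \delta\tau g_j).
\end{align}
This is a model of rank $r$ with the required noise covariance. The vector $Y_j$ is a fixed invertible linear image of $(V_j',V_j)$. In either prediction problem, the two blocks of the output can be optimized separately. The first block contributes $\alpha^2$ times the error for $T_j$, and the second contributes between $0$ and $\delta^2K^2$. Letting $\delta\to0$ proves the first assertion.

If $d=1$, then $B$ is a unit row vector, and we may instead define
\begin{align}
X_j=\alpha T_j\,(1,\ \delta MB^\top),\qquad
\ep_j=\alpha\,\big(g_j'/\kappa,\ \delta M(I_r-B^\top B)z_j+\delta\tau g_j\big).
\end{align}
Given $M$, these are independent Gaussian vectors. The signal has rank one and energy at most one, and the noise covariance is positive definite. The vector $Y_j$ and the first block of $X_j$ are unchanged, and the second block still has energy at most $\delta^2K^2$. The same conclusion follows. \qed

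\section{Proofs from Section \ref{sec-upper}}
\label{app-upper}

\subsection{Proof of Lemma \ref{lem-interlace}}

The vector $A(Y_1,\dots,Y_n)Y_{n+1}$ is a predictor of $X_{n+1}$ from $n+1$ observations. This gives the first inequality.

For the second, write $\mathcal D=(Y_1,\dots,Y_{n-1})$. Changing the sign of $(X_n,Y_n)$ preserves the joint law, so $\E[X_n|Y_n,\mathcal D]$ is odd in $Y_n$. It is therefore an $L^2$ limit of smooth, compactly supported functions $f(y,\mathcal D)$ that are odd in $y$. It suffices to find, for each such $f$, a filter that uses $n+2$ observations and has the same error.

Let $\partial$ denote the Jacobian in $y$. Let $\nu$ be the uniform distribution on the unit sphere of $\R^3$, and define
\begin{align}
A=\int\partial f(Y(v),\mathcal D)\,d\nu(v),\qquad Y(v)=v_1Y_n+v_2Y_{n+1}+v_3Y_{n+2}.
\end{align}
Condition on the covariances and on $\mathcal D$. Put $\Sigma=\Sigma_x+\Sigma_\ep$, $F=\Sigma_x\Sigma^{-1}$ and $h(y)=f(y,\mathcal D)-Fy$. The residuals $X_j-FY_j$ are centered and independent of all the observations. So the errors of $f$ and $A$ exceed $\E\|X_0-FY_0\|^2$ by
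\begin{align}
\label{eq-excess}
\E\|h(Y_n)\|^2\qquad\text{and}\qquad\E\tr\big((A-F)\Sigma(A-F)^\top\big),
\end{align}
respectively.

Let $(G,G_t)$ be a Gaussian pair with $N(0,\Sigma)$ marginals and cross-covariance $t\Sigma$. Put $\psi(t)=\E\langle h(G),h(G_t)\rangle$. This function is continuous on $[-1,1]$, and Gaussian integration by parts (Price's formula \cite{price}) gives
\begin{align}
\psi'(t)=\E\tr\big(\partial h(G)\,\Sigma\,\partial h(G_t)^\top\big),\qquad|t|<1.
\end{align}
The pair $(Y(v),Y(v'))$ has this law with $t=\langle v,v'\rangle$. By Archimedes' theorem, $\langle v,v'\rangle$ is uniform on $[-1,1]$ under $\nu\otimes\nu$. Since $A-F=\int\partial h(Y(v))\,d\nu(v)$, the second quantity in \eqref{eq-excess} equals
\begin{align}
\frac12\int_{-1}^1\psi'(t)\,dt=\frac{\psi(1)-\psi(-1)}2=\E\|h(Y_n)\|^2.
\end{align}
The last step uses that $h$ is odd. The two errors are thus equal. \qed

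\subsection{Proof of Lemma \ref{lem-amplify}}
\label{app-amplify}

We first describe the simulation for any $r\le n-2$, since it is used again in Appendix \ref{app-failure}. Write $\Sigma_x=\Phi\Phi^\top$ with $\Phi\in\R^{p\times r}$. Under the law $\P$ of $n$ observations,
\begin{align}
\label{eq-factor}
Y=\Phi Z+N,
\end{align}
where $Z$ is an $r$-by-$n$ standard Gaussian matrix and $N$ has independent $N(0,\Sigma_\ep)$ columns.

Given only $n-2$ observations, append two independent $N(0,\Sigma_\ep)$ columns. Then multiply on the right by an independent uniform orthogonal matrix $H\in O(n)$. Denote the resulting law by $\tilde\P$, and its expectation by $\tilde\E$. The new matrix again has the form \eqref{eq-factor}, with $\Phi$, $Z$ and $N$ independent. Only the law of $Z$ has changed.

Under both laws, $Z$ is invariant under right multiplication by $O(n)$. Its conditional law given $ZZ^\top$ is therefore the same under both. The matrix $ZZ^\top$ is Wishart, with $n$ degrees of freedom under $\P$ and $n-2$ under $\tilde\P$.

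For $k\ge r$ degrees of freedom, the Wishart density is proportional to $(\det Q)^{(k-r-1)/2}e^{-\tr Q/2}$. Its determinant is distributed as a product of independent variables $\chi^2_{k-r+1},\dots,\chi_k^2$; see \cite[Section 3.2]{muirhead}. It follows that the two laws are equivalent, and that $\omega=d\P/d\tilde\P$ is proportional to $\det(ZZ^\top)$. Under $\tilde\P$,
\begin{align}
\label{eq-omega}
\omega\ \overset{d}{=}\ \prod_{k=n-1-r}^{n-2}\frac{\chi_k^2}{k},
\end{align}
with independent factors.

Apply any denoiser $\hat X$ for $n$ observations to the simulated matrix, and keep the first $n-2$ columns of $\hat XH^\top$. This is a randomized denoiser for the original observations. With $X=\Phi Z$, we obtain
\begin{align}
\label{eq-transfer}
\frac{n-2}{n}\,\Rin_{n-2}\le\frac1n\tilde\E\|\hat X-X\|_\Fr^2.
\end{align}
Also, a Gaussian signal of energy at most one has $\E\|X_j\|^4\le3$. Hence $\|X\|_\Fr^2/n$ has second moment at most $3$ under both laws.

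We now prove the lemma. It is trivial if $r>n/100$, so assume that $r\le n/100$, and hence $n\ge100$. Let $\hat X$ be the posterior mean under $\P$, and put $\Lambda=\|\hat X-X\|_\Fr^2/n$. Then $\E\Lambda=\Rin_n$. Since $\Lambda\le2(\|\hat X\|_\Fr^2+\|X\|_\Fr^2)/n$, Jensen's inequality gives $(\E\Lambda^2)^{1/2}\le4\sqrt3$. By \eqref{eq-omega},
\begin{align}
\E\,\omega^{-2}=\tilde\E\,\omega^{-1}=\prod_{k=n-1-r}^{n-2}\frac k{k-2}
=\frac{(n-2)(n-3)}{(n-2-r)(n-3-r)}
\le\Big(1+\frac r{0.96\,n}\Big)^2\le1+\frac{2.1\,r}n.
\end{align}
Since $\E\,\omega^{-1}=1$, the Cauchy--Schwarz inequality gives
\begin{align}
\tilde\E\Lambda-\E\Lambda=\E[\Lambda(\omega^{-1}-1)]\le4\sqrt3\,\sqrt{2.1\,r/n}\le10.1\sqrt{r/n}.
\end{align}
By \eqref{eq-transfer} and $\Rin_{n-2}\le1$, we conclude that
\[
\Rin_{n-2}-\Rin_n\le10.1\sqrt{r/n}+2/n\le11\sqrt{r/n}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor-uniform}}

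Write $\theta$ for $\Sigma_x$, and let $b_\theta$ be the right side of \eqref{eq-uniform}. Discard all $\theta$ with $b_\theta=\infty$. If none remains there is nothing to prove, so fix a remaining $\theta_0$. For a finite set $\mathcal F\ni\theta_0$ and $\delta>0$, let $\mathcal C_{\mathcal F,\delta}$ be the set of filters whose error is at most $b_\theta+\delta$ at every $\theta\in\mathcal F$.

We claim that this set is nonempty. The vectors in $\R^{\mathcal F}$ that dominate the error vector of some filter form a convex set, which is closed under increasing coordinates. Suppose that it omits $(b_\theta+\delta)_{\theta\in\mathcal F}$. A separating hyperplane then gives a prior $\pi$ on $\mathcal F$ under which every filter with finite errors has average error at least
\begin{align}
\sum_\theta\pi_\theta b_\theta+\delta\ge\Rin_n+11\sqrt{r/n}+\delta.
\end{align}
The optimal filter for $\pi$ is bounded, so its errors are finite. This contradicts Theorem \ref{thm-upper}.

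Each $\mathcal C_{\mathcal F,\delta}$ is convex, and it is bounded in $L^2(\P_{\theta_0})$ because $\Sigma_\ep\succ0$. It is also closed. Indeed, the laws of $Y$ under different $\theta$ are mutually absolutely continuous, so Fatou's lemma applies along an almost everywhere convergent subsequence. These sets are therefore weakly compact, and they have the finite intersection property. Any filter in their intersection satisfies \eqref{eq-uniform}.

The converse has the same proof. The optimal denoiser for $\pi$ is a bounded, data-dependent matrix times $Y$, so its errors are finite. A bound on the error of a denoiser at $\theta_0$ also bounds it in $L^2(\P_{\theta_0})$. \qed

\section{Proofs from Section \ref{sec-lower}}
\label{app-lower}

\subsection{Proof of Proposition \ref{prop-gates}}

Keep $n$, $r$ and the family $(a_i,t_i)$ fixed, and let $L\to\infty$. Put $w_i=Z^\top a_i$ and $U_i=\|w_i\|^2=a_i^\top Qa_i$. Almost surely, $U_i>0$ and $U_i\ne t_i$ for every $i$. In block $i$ of the data, row $J_i$ is $\sqrt L\,w_i$ plus standard Gaussian noise. The other rows are standard Gaussian vectors in $\R^n$.

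\paragraph{The in-sample error.}
There is a constant $C_n$, depending only on $n$, with $\P(\chi_n^2>x)\le C_n(1+x)^{n/2}e^{-x/2}$. Since $q_i\le2e^{Lt_i/2}$, a union bound shows that, with probability tending to one, no noise row of block $i$ has squared norm above $Lt_i+\sqrt L$. The signal row divided by $\sqrt L$ converges to $w_i$ in probability.

Select the blocks that contain a row of squared norm above $Lt_i+\sqrt L$. With probability tending to one, the selected set is $\mathcal S$. The largest rows of the selected blocks consistently estimate $a_i^\top Z$ for $i\in\mathcal S$. For each value of $\mathcal S$, the matrix $PZ$ is a fixed linear function of these vectors. We thus have an estimator that converges in probability to $PZ$.

Project this estimator onto a Frobenius ball of radius $\rho$. Let $L\to\infty$ and then $\rho\to\infty$. Dominated convergence gives
\begin{align}
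\label{eq-gate-in}
\limsup_{L\to\infty}\Ain_n\le\frac{\E\|(I_r-P)Z\|_\Fr^2}{nr}=1-\frac{\E\tr(PQ)}{nr}.
\end{align}

\paragraph{The out-of-sample error.}
Allow the filter to depend on $Z$ as well as on $V$, which can only reduce its error. Given $(Z,V)$, the indices $J_i$ are independent. Let $\pi^{(i)}\in\R^{q_i}$ be the vector of posterior probabilities of $J_i$. The new observation can be written as
\begin{align}
V_0^{(i)}=\sqrt L\,(a_i^\top z_0)\,\pi^{(i)}+\zeta_i,\qquad
\zeta_i=\sqrt L\,(a_i^\top z_0)(e_{J_i}-\pi^{(i)})+g_0^{(i)}.
\end{align}
Conditionally on $(Z,V)$, the vectors $z_0,\zeta_1,\dots,\zeta_m$ are centered and uncorrelated, and $\operatorname{Cov}(\zeta_i)\succeq I$. The best linear predictor of $z_0$ therefore has error covariance
\begin{align}
\Big(I_r+\sum_is_ia_ia_i^\top\Big)^{-1},\qquad
s_i=L\,(\pi^{(i)})^\top\operatorname{Cov}(\zeta_i)^{-1}\pi^{(i)}\le L\|\pi^{(i)}\|^2.
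\end{align}
For a unit vector $x$ and a matrix $\Gamma\succ0$, we have $x^\top\Gamma^{-1}x\ge1/(x^\top\Gamma x)$. Summing over an orthonormal basis of the kernel of $P$ gives
\begin{align}
\label{eq-gate-out}
\Aout_n\ge\frac1r\,\E\left[\frac{r-\tr P}{1+\sum_{i\notin\mathcal S}s_i}\right].
\end{align}

We show that $s_i\to0$ for $i\notin\mathcal S$. Condition on $Z$ and drop the index $i$, so that $U<t$. If $y_k$ is the $k$th row of the block, then $\pi_k$ is proportional to the likelihood ratio
\[
\lambda_k=\exp\big(\sqrt L\langle w,y_k\rangle-LU/2\big).
\]
Let $\E_0$ denote expectation when the whole block is noise. For any $x$,
\begin{align}
\E\big[\pi_J\mathbf 1\{\lambda_J\le qe^{-x}\}\,\big|\,Z\big]
=\frac1q\sum_{k=1}^q\E_0\big[\lambda_k\pi_k\mathbf 1\{\lambda_k\le qe^{-x}\}\big]\le e^{-x}.
\end{align}
Take $x=L(t-U)/4$. Since $\log\lambda_J\sim N(LU/2,LU)$ and $\log q\ge Lt/2$, we get
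\begin{align}
\E\big[\|\pi\|^2\,\big|\,Z\big]=\E[\pi_J|Z]\le e^{-L(t-U)/4}+e^{-L(t-U)^2/(32U)}.
\end{align}
Hence $\E[s_i|Z]\to0$ for each $i\notin\mathcal S$. Bounded convergence in \eqref{eq-gate-out} now gives
\[
\liminf_{L\to\infty}\Aout_n\ge1-\frac{\E\tr P}{r}.
\]
Subtracting \eqref{eq-gate-in} and applying Lemma \ref{lem-embed} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop-choice}}

We choose the family at random and prove the inequality on average. Let $\delta\in(0,1]$ be an absolute constant, to be fixed at the end. Put
\begin{align}
b=\sqrt{\frac r{8n}},\qquad\mu=\delta r,\qquad h(x)=(1+b)^{-n/2}\exp\Big(\frac{bx}{2(1+b)}\Big).
\end{align}
The function $h$ is the density of the law of $(1+b)\chi_n^2$ with respect to the law of $\chi_n^2$.

Let the $a_i$ be uniform on the unit sphere of $\R^r$. Let the thresholds $t_i\ge0$ have the distribution
\begin{align}
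\P(t_i<x)=\min\{1,\mu h(x)/m\},\qquad x>0,
\end{align}
which has an atom at zero. All these variables are independent of each other and of $Z$. Write $U_i=a_i^\top Qa_i\sim\chi_n^2$ and $E=Q/n-I_r$. We compare $P$ with
\[
P'=\sum_{i\in\mathcal S}a_ia_i^\top.
\]

\paragraph{The main term.}
By dominated convergence, as $m\to\infty$,
\begin{align}
\label{eq-mainterm}
\E\tr(P'E)=\E\big[(U_1/n-1)\min\{m,\mu h(U_1)\}\big]\to\mu\,\E\big[(U_1/n-1)h(U_1)\big]=\mu b.
\end{align}
Fix $m$ so large that the left side is at least $3\mu b/4$.

\paragraph{Pairs of selected directions.}
Let $\gamma=\langle a_1,a_2\rangle$. Given $a_1$ and $a_2$, the pairs $(a_1^\top z_j,a_2^\top z_j)$ are independent pairs of standard Gaussian variables with correlation $\gamma$. A Gaussian integral gives
\begin{align}
\E[h(U_1)h(U_2)\,|\,a_1,a_2]=(1-b^2\gamma^2)^{-n/2}\le e^{nb^2\gamma^2}=e^{r\gamma^2/8},
\end{align}
where we used $b^2\le1/8$. Therefore
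\begin{align}
\P(1,2\in\mathcal S\,|\,a_1,a_2)\le(\mu/m)^2e^{r\gamma^2/8}.
\end{align}
For every integer $k\ge1$,
\begin{align}
\E(r\gamma^2)^k=\frac{r^k\,(2k-1)!!}{r(r+2)\cdots(r+2k-2)}\le(2k-1)!!=\E(\chi_1^2)^k.
\end{align}
It follows that $\E e^{r\gamma^2/8}\le(3/4)^{-1/2}\le2$ and $\E[r\gamma^2e^{r\gamma^2/8}]\le(3/4)^{-3/2}\le2$.

Let $\Gamma$ be the Gram matrix of $(a_i)_{i\in\mathcal S}$. Using $\E|\mathcal S|\le\mu$ and summing over pairs, we obtain
\begin{align}
\label{eq-pairs}
\E|\mathcal S|^2\le\mu+2\mu^2\le3\delta r^2,\qquad\E\|\Gamma-I\|_\Fr^2\le\frac{2\mu^2}r.
\end{align}

\paragraph{The remainder.}
The matrix $P$ is the projection onto the range of $P'$, and $P'$ has the same nonzero eigenvalues as $\Gamma$. In the nuclear norm, therefore,
\begin{align}
\|P-P'\|_*\le\|\Gamma-I\|_*\le|\mathcal S|^{1/2}\|\Gamma-I\|_\Fr.
\end{align}
With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ lie within $\sqrt r+x$ of $\sqrt n$ \cite[Corollary 5.35]{vershynin}. Integrating this bound, and using $r\le n$, gives $(\E\|E\|_\op^4)^{1/4}\le C\sqrt{r/n}$. By H\"older's inequality and \eqref{eq-pairs},
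\begin{align}
\E\big|\tr((P-P')E)\big|
&\le(\E\|E\|_\op^4)^{1/4}\,(\E|\mathcal S|^2)^{1/4}\,(\E\|\Gamma-I\|_\Fr^2)^{1/2}\nonumber\\
&\le4C(3\delta)^{1/4}\mu b.
\end{align}
Choose $\delta$ so that $4C(3\delta)^{1/4}\le1/4$. Together with \eqref{eq-mainterm}, this gives
\[
\E\tr(PE)\ge\frac{\mu b}2=\frac{\delta}{2\sqrt8}\,r\sqrt{r/n}.
\]
Some realization of the family attains at least this average. \qed

\section{Proof of Theorem \ref{thm-failure}}
\label{app-failure}

\subsection{Ranks at most $n-2$}

We use the notation of Appendix \ref{app-amplify}, and put $K=n/(n-r)$. For $k\ge3$, Jensen's inequality gives $\E(\chi_k^2/k)^{-1/4}\le(k/(k-2))^{1/4}$. For $k=1,2$, this moment is a finite absolute constant.

Let $a=\max\{3,n-1-r\}$. Then $(a-1)(a-2)\ge(a+1)^2/8\ge(n-r)^2/8$. Telescoping shows that $\prod_{k=a}^{n-2}k/(k-2)\le8K^2$, and this also holds when the product is empty. By \eqref{eq-omega}, $\tilde\E\,\omega^{-1/4}\le C\sqrt K$. For every event $\mathcal A$, H\"older's inequality now gives
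\begin{align}
\label{eq-contig}
\tilde\P(\mathcal A)=\tilde\E\big[(\omega\mathbf 1_{\mathcal A})^{1/5}\omega^{-1/5}\big]
\le\P(\mathcal A)^{1/5}\big(\tilde\E\,\omega^{-1/4}\big)^{4/5}\le C\big(K^2\,\P(\mathcal A)\big)^{1/5}.
\end{align}

Let $\hat X$ be the posterior mean under $\P$, with loss $\Lambda=\|\hat X-X\|_\Fr^2/n$. Project $\hat X$ onto the Frobenius ball of radius $\rho\sqrt n$. If $X$ lies in this ball, the loss of the projection is at most $\min\{\Lambda,4\rho^2\}$. Otherwise the loss is at most $4\|X\|_\Fr^2/n$, and this case contributes at most $12/\rho^2$ in expectation.

Apply \eqref{eq-transfer} to the projection, and note that $(n-2)/n\ge1/3$. By \eqref{eq-contig} and Markov's inequality, for every $u>0$,
\begin{align}
\frac13\Rin_{n-2}\le u+\frac{12}{\rho^2}+4\rho^2\,\tilde\P(\Lambda>u)
\le u+\frac{12}{\rho^2}+4C\rho^2\Big(\frac{K^2\Rin_n}u\Big)^{1/5}.
\end{align}
Take $u=1/18$ and $\rho^2=216$. There is an absolute constant $c\in(0,1/2]$ such that the last term is at most $1/18$ whenever $\Rin_n\le c/K^2$. In that case Lemma \ref{lem-interlace} gives $\Rout_n\le\Rin_{n-2}\le1/2$. In the other case, $\Rin_n>c/K^2$. Either way, $\Rout_n-\Rin_n\le1-c/K^2$. This proves part 1.

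\subsection{Rank $n-1$}

Consider the auxiliary problem \eqref{eq-scales}. Write $\xi,y\in\R^n$ for the vectors of targets and responses, and $Z'$ for the $(n-2)$-by-$n$ matrix of covariates. Then $y=s^{-k}\xi+Z'^\top\beta$, and $Z'$ has full row rank almost surely. When $n=2$, the terms involving $Z'$ and $\beta$ are absent, and each grid is a single point.

Let $\chi$ be the norm of the projection of $\xi$ onto the kernel of $Z'$, so that $\chi^2\sim\chi_2^2$. The least squares estimate $\hat\beta$ satisfies
\begin{align}
\label{eq-ols}
\|y-Z'^\top\hat\beta\|=s^{-k}\chi,\qquad\hat\beta-\beta=s^{-k}(Z'Z'^\top)^{-1}Z'\xi.
\end{align}

\paragraph{The in-sample error.}
Estimate $k$ by rounding $-\log_s\|y-Z'^\top\hat\beta\|$ to the nearest integer. Then round $\hat\beta$ to the corresponding lattice, and solve for $\xi$. By \eqref{eq-ols}, the result is exactly $\xi$ on the event
\begin{align}
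|\log\chi|<\tfrac12\log s,\qquad\|(Z'Z'^\top)^{-1}Z'\xi\|_\infty<D/2.
\end{align}
The probability $\delta$ that this event fails does not depend on $m$, and it tends to zero as $s,D\to\infty$. Clipping the estimate of $\xi_1$ to $[-\rho,\rho]$ gives
\[
\Ain_n\le2\,\E(|\xi_1|-\rho)_+^2+8\rho^2\delta.
\]
We may therefore fix $s$ and $D$ so that $\Ain_n\le\eta/2$ for every $m$.

\paragraph{The out-of-sample error.}
A filter predicts $\xi_0$ by $wy_0+v^\top z_0'$, where $w$ and $v$ depend on the data. Given $(k,\beta)$ and the data, its error is $(1-ws^{-k})^2+\|w\beta+v\|^2$. Dropping the second term and minimizing the posterior mean of the first gives
\begin{align}
\Aout_n\ge1-\E G,\qquad G=\frac{\E[s^{-k}|V]^2}{\E[s^{-2k}|V]}\in[0,1].
\end{align}
Given $Z'$ and $k=j$, the density of $y$ is
\[
(2\pi)^{-n/2}s^{jn}s^{-j(n-2)}h_j=(2\pi)^{-n/2}s^{2j}h_j,
\]
where
\begin{align}
h_j=\sum_{\beta'\in\mathcal G_j}\exp\big(-s^{2j}\|y-Z'^\top\beta'\|^2/2\big).
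\end{align}
The posterior probability of scale $j$ is thus proportional to $s^{2j}h_j$, and
\begin{align}
\label{eq-G}
G=\frac{\big(\sum_js^jh_j\big)^2}{\big(\sum_js^{2j}h_j\big)\big(\sum_jh_j\big)}.
\end{align}

We bound these sums in terms of the true scale $k$. For each $j\le k$, some $\beta'\in\mathcal G_j$ satisfies $\|\beta-\beta'\|_\infty\le Ds^{-j}$. Hence
\begin{align}
h_j\ge h_-:=\exp\big(-(\|\xi\|+D\sqrt n\,\|Z'\|_\op)^2/2\big),\qquad j\le k.
\end{align}
The denominator of \eqref{eq-G} is therefore at least $s^{2k}k\,h_-^2$.

For the numerator, note that $\|y-Z'^\top\beta'\|^2=s^{-2k}\chi^2+\|Z'^\top(\hat\beta-\beta')\|^2$. So for every $j$,
\begin{align}
h_j\le h_+\exp\big(-s^{2(j-k)}\chi^2/2\big),\qquad
h_+:=\sup_x\sum_{u\in D\mathbb Z^{n-2}}e^{-\|Z'^\top(x-u)\|^2/2}.
\end{align}
The quantity $h_+$ is finite because $Z'$ has full row rank. Combining the two bounds gives
\begin{align}
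G\le\frac1k\Big(\frac{h_+}{h_-}\sum_{l\in\mathbb Z}s^le^{-s^{2l}\chi^2/2}\Big)^2.
\end{align}
The expression in parentheses is almost surely finite. For fixed $s$ and $D$, it depends only on $(\xi,Z')$. The scale $k$ is independent of $(\xi,Z')$ and uniform on $\{1,\dots,m\}$. Hence $G\to0$ in probability as $m\to\infty$, and $\Aout_n\to1$.

The problem has rank $n-1$, with $d=1$ and $q=n-1$. Its prior has finite support. Lemma \ref{lem-embed} now gives part 2. \qed

\section{Proof of Theorem \ref{thm-reverse}}
\label{app-reverse}

Consider the auxiliary problem \eqref{eq-orient}. Let $\xi^\top$ be the first row of $Z$. Let $Z_{I_k}$ be the $(n+1)$-by-$n$ submatrix with rows in $I_k$, and put $S=\operatorname{diag}(-1,1,\dots,1)\in\R^{r\times r}$. The data consist of rows $2,\dots,r$ of $Z$ and the matrices $O_kZ_{I_k}$.

\paragraph{The in-sample error.}
The columns of $Z_{I_k}$ lie in a hyperplane of $\R^{n+1}$, so some reflection fixes all of them. Compose it with the sign change of the first coordinate. The result is a rotation that takes $Z_{I_k}$ to $(SZ)_{I_k}$.

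Since the $O_k$ are independent and uniform, the conditional law of the data is the same at $Z$ and at $SZ$. These two matrices have the same law and opposite first rows. Hence $\E[\xi|V]=0$, and $\Ain_n=1$.

\paragraph{The out-of-sample error.}
The data determine $Z_{I_r}^\top Z_{I_r}$. Subtracting the contribution of the observed rows gives $\xi\xi^\top$. So the data determine the unordered pair $\{Z,SZ\}$.

For $z\in\R^r$ and $n<k\le r$, define
\begin{align}
d_k(Z;z)=\det\big[Z_{I_k},\ z(I_k)\big]=\det\big[O_kZ_{I_k},\ O_kz(I_k)\big].
\end{align}
The second expression shows that $d_k(Z;z_0)$ is a linear function of $V_0$, with coefficients determined by the data.

The $r-n$ functionals $d_k(Z;\cdot)$ vanish on the column space of $Z$. They are almost surely linearly independent. Indeed, the coordinate $z(k)$ appears only in $d_k$, and its coefficient is the determinant of the first $n$ rows of $Z$. They therefore form a basis of the functionals that vanish on the column space.

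Let $\Pi$ be the orthogonal projection onto that space. There are unique coefficients $\lambda_k(Z)$ such that
\begin{align}
\label{eq-basis}
e_1^\top(I_r-\Pi)z=\sum_{k=n+1}^r\lambda_k(Z)\,d_k(Z;z)\qquad\text{for all }z.
\end{align}
Replace $(Z,z)$ by $(SZ,Sz)$. The left side changes sign. So does every $d_k$, because $1\in I_k$. By uniqueness, $\lambda_k(SZ)=\lambda_k(Z)$, and so the coefficients are determined by the data.

Evaluated at $z_0$, the right side of \eqref{eq-basis} is thus the output of a filter. Its error in predicting $e_1^\top z_0$ is
\begin{align}
\E(e_1^\top\Pi z_0)^2=\E\,e_1^\top\Pi e_1=\frac nr,
\end{align}
since $\Pi$ is a uniformly random projection of rank $n$. Hence $\Aout_n\le n/r$.

Here $d=1$ and $q=r-1+(r-n)(n+1)$, and the prior has compact support. Lemma \ref{lem-embed} completes the proof. \qed

\end{document}
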